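\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\def\bx{\mathbf{x}}\def\by{\mathbf{y}}\def\bz{\mathbf{z}}\def\bh{\mathbf{h}}
\def\bX{\mathbf{X}}\def\bZ{\mathbf{Z}}\def\bU{\mathbf{U}}\def\bV{\mathbf{V}}
\def\cH{\mathcal{H}}\def\cC{\mathcal{C}}\def\cK{\mathcal{K}}\def\cL{\mathcal{L}}
\def\cP{\mathcal{P}}\def\cD{\mathcal{D}}\def\cE{\mathcal{E}}\def\E{\mathbb{E}}
\def\re{\operatorname{Re}}\def\im{\operatorname{Im}}

\begin{document}
\title{Optimal One-Bit Hankel Matrix Completion for Radar Sensing with Sparse Linear Arrays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The response of an $M$-element linear array to $r$ targets forms a Hankel matrix of rank at most $r$. This paper studies its completion from $m$ dithered one-bit samples. Eamaz \emph{et al.} bounded the root-mean-square error of consistent reconstruction by $(rM/m)^{1/5}$, and general matrix completion gives $(rM/m)^{1/2}$ up to logarithms. We prove the bound $r\log(eM/r)/m$ for randomly placed antennas. It holds for every consistent Hankel matrix of rank at most $r$ and for a convex program, with no incoherence or separation assumption. No estimator does better in order once $m\geq r\log(eM/r)\sqrt{\log M}$. We also determine the effect of noise and corrupted bits. When matrix entries are sampled instead of antennas, the bound is $(r\log(eM/r)/m)^{1/2}$, and we show that this slower decay is unavoidable in the worst case.
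\end{abstract}

\section{Introduction}
A sparse linear array gives an automotive radar a large aperture with few antennas, at the price of high sidelobes. A common remedy is to interpolate the missing antennas by completing the low-rank Hankel matrix of the array response. For unquantized data, about $r$ random antennas out of $M$, up to logarithmic factors, suffice for $r$ targets under incoherence or conditioning assumptions \cite{chenchi,wu}.

One-bit converters with uniform dithering reduce the hardware cost further. Eamaz, Yeganegi, Hu, Sun and Soltanalian \cite{eamaz} combined the two ideas. Their Theorem~1 concerns $m$ uniformly sampled entries of a bounded rank-$r$ matrix. At unit dynamic range, it gives root-mean-square error $\varepsilon$ for a consistent low-rank estimate when $m\gtrsim\varepsilon^{-5}rM$. A sequel \cite{eamaz2} gives mean absolute error $\varepsilon$ from about $\varepsilon^{-2}rM$ samples. In general one-bit matrix completion, initiated in \cite{davenport}, dithering gives root-mean-square error $\varepsilon$ from $\varepsilon^{-2}rM$ samples up to logarithms \cite{chenwang}. None of these bounds uses the Hankel structure, and each asks for more samples than the full array has antennas.

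Better sample sizes are known when each bit measures a random combination of all coordinates. Fu and Chi \cite{fuchi} obtained the error $\sqrt{r\log M/m}$ for separated frequencies and Gaussian sensing vectors. Chen and Yuan \cite{chenyuan} obtained the decay $1/m$, up to logarithms, for sparse vectors and low-rank matrices with sub-Gaussian sensing vectors. These results do not cover an array, where each comparator sees one coordinate.

In this paper, we show that order $\varepsilon^{-1}r\log(eM/r)$ one-bit antennas suffice, for arbitrarily close frequencies and also for damped exponentials. In the entry sampling model of \cite{eamaz}, we reduce $\varepsilon^{-5}rM$ to $\varepsilon^{-2}r\log(eM/r)$ for all bounded Hankel matrices of rank $r$, and obtain the decay $1/m$ for separated targets. We prove lower bounds for both models.

The proof uses three earlier ideas. The first is the dyadic description of trace class Hankel operators by Peller \cite{peller} and, in the truncated case, Rochberg \cite{rochberg}; see also \cite{geometry} for a comparison of Hankel and Fourier norms. The second is Maurey's random sparsification, as used for margin bounds by Schapire \emph{et al.} \cite{schapire}. The third is the rectified linear loss, analyzed for dithered sub-Gaussian measurements by Jung \emph{et al.} \cite{jung}. Our main step, Lemma~\ref{lem_key}, bounds this loss from below across all dyadic scales of the aperture, with no loss for the number of scales.

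\underline{\emph{Notation}}: We write $[M]=\{1,\dots,M\}$, $(y)^+=\max\{y,0\}$ and $\mathrm{j}=\sqrt{-1}$. The Frobenius and nuclear norms are $\|\cdot\|_{\mathrm F}$ and $\|\cdot\|_\star$. The vector $\bh_S$ equals $\bh$ on $S$ and vanishes elsewhere. The letters $c,C,C_1,C_2$ denote positive absolute constants, and $\lesssim,\gtrsim$ hide only such constants.

\section{Sparse Array Radar With One-Bit Measurements}
We first describe the array and the two sampling models, then the estimators, and finally their guarantees.

\subsection{Array Response and Sampling Models}
The response of a uniform linear array to $r$ far-field targets is $x_k=\sum_{p=1}^rc_pe^{\mathrm{j}2\pi f_pk}$, $k\in[M]$. Its Hankel matrix $\bX=\cH(\bx)=[x_{i+j-1}]\in\mathbb{C}^{n_1\times n_2}$ has rank at most $r$. As in \cite{eamaz}, we take $n_1=\lceil M/2\rceil$ and $n_2=M+1-n_1$. Put $n=\sqrt{n_1n_2}$, so that $M/2\le n\le M$. For a dynamic range $\Delta>0$ and an integer $1\le r\le n_1$, define
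\[
\cC=\{\bz\in\mathbb{C}^M:|\re z_k|,|\im z_k|\le\Delta/2\text{ for all }k\},\qquad
\cK_r=\{\bz\in\cC:\operatorname{rank}\cH(\bz)\le r\}.
\]
The $k$-th anti-diagonal has $w_k=\min(k,M+1-k)$ entries, and the weights $\mu_k=w_k/n^2$ sum to one. We use the norms
\[
\|\bh\|_\mu=\Big(\sum_k\mu_k|h_k|^2\Big)^{1/2}=\frac{\|\cH(\bh)\|_{\mathrm F}}{n},\qquad
\|\bh\|_\cH=\frac{\|\cH(\bh)\|_\star}{n}.
\]
Thus $\|\bar\bx-\bx\|_\mu$ is the error considered in \cite{eamaz}, divided by $\sqrt{n_1n_2}$. If $\bX_r$ is the singular value decomposition of $\bX$ truncated to $r$ terms, we set $\delta_r=\|\bX-\bX_r\|_\star/(n\sqrt r)$. This vanishes for $\bx\in\cK_r$.

The observed positions $k_1,\dots,k_m$ are drawn in one of two ways, with marginal law $\pi$.
\begin{itemize}
\item \emph{Antenna sampling} draws them uniformly from $[M]$, so $\pi_k=1/M$. This is a random sparse array.
\item \emph{Entry sampling} draws entries of $\bX$ uniformly and records their anti-diagonals, so $\pi_k=\mu_k$. This is the model of \cite[Theorem~1]{eamaz}.
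\end{itemize}
In either model, the draws may be made with or without replacement.

\subsection{Completion From One-Bit Data}
Let the dithers $\tau_i^{(R)},\tau_i^{(I)}$ be uniform on $[-\Delta/2,\Delta/2]$, independent of each other and of the positions. The decoder knows the positions, the dithers, and the data $b_i=b_i^{(R)}+\mathrm{j}b_i^{(I)}$, where
\begin{equation}\label{bits}
b_i^{(R)}=\operatorname{sgn}\big(\re x_{k_i}-\tau_i^{(R)}\big),\qquad
b_i^{(I)}=\operatorname{sgn}\big(\im x_{k_i}-\tau_i^{(I)}\big).
\end{equation}
We ignore ties, which have probability zero. Disagreement with the data is measured by the convex function
\begin{equation}\label{loss}
\cL(\bz)=\frac Mm\sum_{i=1}^m\mu_{k_i}\Big[\big(b_i^{(R)}(\tau_i^{(R)}-\re z_{k_i})\big)^++\big(b_i^{(I)}(\tau_i^{(I)}-\im z_{k_i})\big)^+\Big].
\end{equation}

\begin{definition}
A vector $\bz\in\cC$ is \emph{consistent} if $\cL(\bz)=0$.
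\end{definition}
Every vector in $\cC$ that reproduces the observed bits is consistent. Since consistency is a system of linear inequalities, the problem
\begin{equation}\label{P1}
\underset{\bz\in\cC}{\text{minimize}}\quad\|\bz\|_\cH\qquad\text{subject to}\quad\cL(\bz)=0
\end{equation}
is a semidefinite program. It does not use $r$ and has no tuning parameter. For noisy data we solve instead
\begin{equation}\label{P2}
\underset{\bz\in\cC}{\text{minimize}}\quad\cL(\bz)+\lambda\|\bz\|_\cH .
\end{equation}

\subsection{Recovery Guarantees and Their Optimality}
Throughout, $u\ge1$ is a confidence parameter, and
\[
L=\log\frac{eM}{r},\qquad \rho=\frac{rL+\sqrt r\,u}{m}.
\]

\begin{theorem}\label{thm1}
Fix $\bx\in\cC$ and observe \eqref{bits}. Let $\bar\bx$ be any solution of \eqref{P1}. If $\bx\in\cK_r$, it may also be any consistent vector in $\cK_r$. Each statement below holds with probability at least $1-e^{-u}$, simultaneously for all such $\bar\bx$.
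\begin{enumerate}
\item[(a)] Under antenna sampling, $\|\bar\bx-\bx\|_\mu\lesssim\Delta\rho+\delta_r$.
\item[(b)] Under entry sampling, $\|\bar\bx-\bx\|_\mu\lesssim\Delta\sqrt\rho+\delta_r$.
\item[(c)] Let $\bx\in\cK_r$, and let $\bX=\bU\boldsymbol\Sigma\bV^{\mathrm H}$ be a compact singular value decomposition. Suppose that, for an integer $1\le d\le n_1/2$, the first $d$ and last $d$ rows of $\bU$ together have spectral norm at most $1/8$, and likewise for $\bV$. Under entry sampling, the solutions of \eqref{P1} then satisfy $\|\bar\bx-\bx\|_\mu\lesssim(M/d)\sqrt r\,\Delta\rho$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app1}. In particular, for $\bx\in\cK_r$ and $u=\sqrt rL$, part (a) reads
\[
\|\cH(\bar\bx)-\bX\|_{\mathrm F}\le C\Delta\sqrt{n_1n_2}\;\frac{r\log(eM/r)}{m}.
\]
For large $M$, part (c) applies with $d\gtrsim M$ when the frequencies $f_p$ are separated by $C/M$ modulo one. Indeed, with separation $1/N_0$, the energy of $\sum_pc_pe^{\mathrm{j}2\pi f_pk}$ on $N$ consecutive integers lies between $(N-N_0)\sum_p|c_p|^2$ and $(N+N_0)\sum_p|c_p|^2$ \cite{mv}. The squared spectral norms in (c) are therefore at most $2(d+N_0)/(n_1-N_0)$.

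Next, let the comparators act on $x_{k_i}+\nu_i$. The $\nu_i$ are i.i.d., centered, and independent of the positions and dithers. We assume $\E|\re\nu_i|\le\sigma$ and $\E|\im\nu_i|\le\sigma$, and that both parts of $x_k+\nu_i$ lie in $[-\Delta/2,\Delta/2]$ almost surely for every $k$. An adversary then alters the bits of at most $\beta m$ samples.

\begin{theorem}\label{thm2}
Fix $\bx\in\cC$ and consider this noisy model under antenna sampling. Let
\[
\epsilon\ge\Delta\rho+\sqrt{\frac{\Delta\sigma r(L+u)}{m}}+\Delta\sqrt r\,\beta+\delta_r,\qquad \lambda=\frac{2C_2\,\epsilon}{\Delta\sqrt r},
\]
with a suitable absolute constant $C_2$. With probability at least $1-2e^{-u}$, whatever the adversary does, every solution $\bar\bx$ of \eqref{P2} satisfies $\|\bar\bx-\bx\|_\mu\lesssim\epsilon$.
\end{theorem}

The proof is in Appendix~\ref{app2}. Gaussian noise is covered when $\max_k|x_k|\le\Delta/4$: replace $\nu_i$ by zero whenever $|\nu_i|>\Delta/4$, and count those samples as altered. The following lower bounds are proved in Appendix~\ref{app3}.

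\begin{theorem}\label{thm3}
Let $M\ge C$, and let $\bar\bx$ be any estimator.
\begin{enumerate}
\item[(a)] Under either sampling model, let $\beta=0$ and $0\le\sigma\le\Delta/4$. Let the two parts of the noise be independent, with the symmetric triangular law on $[-\sigma,\sigma]$. For some $\bx\in\cK_r$ with $\max_k|x_k|\le\Delta/4$, with probability at least $1/2$,
\[
\|\bar\bx-\bx\|_\mu\gtrsim\min\bigg\{\frac{\Delta rL}{m}+\sqrt{\frac{\Delta\sigma rL}{m}},\ \frac{\Delta}{\sqrt{\min(r,\log M)}}\bigg\}.
\]
\item[(b)] Under antenna sampling with $\sigma=0$ and $0<\beta\le1/r$, some $\bx\in\cK_r$ and some adversary force $\|\bar\bx-\bx\|_\mu\gtrsim\Delta\sqrt r\,\beta$ with probability at least $1/4$.
\item[(c)] Under noiseless entry sampling with $r\le m\le n_1^2/r$, some $\bx\in\cK_r$ has $\E\|\bar\bx-\bx\|_\mu^2\gtrsim\Delta^2r/m$.
\end{enumerate}
\end{theorem}

Thus, at constant confidence, the noiseless minimax error under antenna sampling has the exact order $\Delta rL/m$ whenever $m\ge rL\sqrt{\min(r,\log M)}$. The noise and corruption terms of Theorem~\ref{thm2} are optimal in the stated ranges. Theorem~\ref{thm1}(b) is optimal within a factor $\sqrt L$ in the range of Theorem~\ref{thm3}(c).

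\section{Discussion}
Using the Hankel structure replaces the factor $M$ in the sample size of \cite{eamaz} by $\log(eM/r)$. It also improves the error exponent from $1/5$ to $1/2$ for sampled entries, and to $1$ for sampled antennas. The two models differ because entry sampling rarely visits the ends of the aperture, where a damped response can concentrate.

Unlike the theorem of \cite{eamaz}, our results require the signal and the estimate to be Hankel. Some such restriction is needed, since a general rank-$r$ matrix has order $rM$ free parameters. The guarantees concern a fixed signal and use the dither values, as any test of consistency does. We have not closed the $\sqrt L$ gap for entry sampling, and we do not claim that the power of $r$ in Theorem~\ref{thm1}(c) is sharp. Virtual arrays formed from sums of transmit and receive positions remain to be treated.

\appendices
\section{Proof of Theorem~\ref{thm1}}\label{app1}
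For sampling without replacement, Maclaurin's inequality gives $\E\prod_i\phi(k_i)\le(\E\phi(k_1))^m$ for every $\phi\ge0$; see also \cite[Theorem~4]{hoeffding}. Integrating out the dithers and noise first, we see that exponential moments of sums over the samples are at most those of the i.i.d. case. The Chernoff and Bernstein bounds below therefore hold in both cases.

For $\ell=1,2,4,\dots$, call the nonempty sets $\{k\le n_1:\ell\le w_k<2\ell\}$ and $\{k>n_1:\ell\le w_k<2\ell\}$ \emph{blocks}. They partition $[M]$. For such a block $B$, put $s_B=\ell/M$. Then
\begin{equation}\label{blocks}
|B|\le s_BM,\qquad s_B\le M\mu_k\le8s_B\quad(k\in B),\qquad \mu(B):=\sum_{k\in B}\mu_k\le8s_B^2.
\end{equation}
The first lemma is an elementary finite form of one direction of the Peller--Rochberg criterion.

\begin{lemma}\label{lem_blocks}
Each block $B$ has a set $\cD_B=-\cD_B$ of at most $4M$ functions $B\to[-1,1]$ with the following property. For every $\bh\in\mathbb{C}^M$ there are $A_B\ge0$ with $\sum_Bs_BA_B\le18\|\bh\|_\cH$ such that the restrictions of $\re\bh$ and $\im\bh$ to $B$ lie in $A_B\operatorname{conv}\cD_B$.
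\end{lemma}
\begin{IEEEproof}
Write $\cH(\bh)=\sum_p\by_p\bz_p^\top$ with $\sum_p\|\by_p\|_2\|\bz_p\|_2=\|\cH(\bh)\|_\star$. Consider $B=\{k\le n_1:\ell\le k<2\ell\}$, and put
\[
I=\{i\le n_1:\ell/4<i<2\ell\},\qquad N_B=\sum_p\|(\by_p)_I\|_2\|(\bz_p)_I\|_2 .
\]
Each index lies in $I$ for at most three values of $\ell$. By Cauchy--Schwarz, the $N_B$ of these blocks sum to at most $3\|\cH(\bh)\|_\star$.

For $k\in B$, the number $v_k$ of pairs $(i,j)\in I^2$ with $i+j-1=k$ is at least $k-\ell/2\ge\ell/2$. For an $M$-th root of unity $\omega$, let $\hat y_p(\omega)=\sum_{i\in I}y_p(i)\omega^{1-i}$, and define $\hat z_p$ likewise. Since $i+j-1\in[M]$ on $I^2$, summing the entries indexed by these pairs gives
\[
v_kh_k=\frac1M\sum_\omega\sum_p\hat y_p(\omega)\hat z_p(\omega)\,\omega^{k-1}=:\sum_\omega c_\omega\omega^k .
\]
Cauchy--Schwarz and Parseval give $\sum_\omega|c_\omega|\le N_B$. Let $\cD_B$ consist of the functions $\pm\frac{\ell}{2v_k}\re\omega^k$ and $\pm\frac{\ell}{2v_k}\im\omega^k$. As $|\re c_\omega|+|\im c_\omega|\le\sqrt2|c_\omega|$, we may take $A_B=3N_B/\ell$.

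Reversing $\bh$ preserves $\|\cH(\bh)\|_\star$ and maps each remaining block into the block just treated with the same $\ell$. Altogether, $\sum_Bs_BA_B\le18\|\cH(\bh)\|_\star/M\le18\|\bh\|_\cH$.
\end{IEEEproof}

Let $\Psi(\bh)$ be the loss \eqref{loss} at $\bx+\bh$, computed with the noiseless bits \eqref{bits}. It is convex and nonnegative, and $\Psi(\mathbf 0)=0$. Define $\Phi(y)=y\log(e+M/y)$ for $y>0$. This function is increasing, and
\begin{equation}\label{Phi}
\Phi(ay)\le a\Phi(y)\quad(a\ge1),\qquad \Phi(ay)\le a\log(e/a)\,\Phi(y)\lesssim a^{3/4}\Phi(y)\quad(0<a\le1).
\end{equation}

\begin{lemma}\label{lem_key}
Fix $\bx\in\cC$, $R\ge1$ and $0<\kappa\le1$. Let $S=\{k:\pi_k\ge\kappa/M\}$, and fix
\begin{equation}\label{eps}
\epsilon\ge\frac{\Delta(\Phi(R)+\sqrt R\,u)}{\kappa m}.
\end{equation}
With probability at least $1-e^{-u}$, every $\bh$ with $\bx+\bh\in\cC$ and $\|\bh\|_\cH\le\sqrt R\,\epsilon$ satisfies
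\[
\|\bh_S\|_\mu^2\le C_1\Big(\epsilon^2+\frac\Delta\kappa\Psi(\bh)\Big),
\]
where $C_1\ge1$ is an absolute constant.
\end{lemma}
\begin{IEEEproof}
We may assume $\epsilon\le\Delta$, since $|h_k|^2\le2\Delta^2$. We bound $\sum_{k\in S}\mu_k(f_k^+)^2$ for $f=\re\bh$, with failure probability at most $e^{-u}/4$. The cases $f=-\re\bh$ and $f=\pm\im\bh$ are symmetric, and the four bounds add up to the claim.

\emph{Step 1: Dithers close to the signal.} Let $g_i\in[0,\Delta)$ be $\tau_i^{(R)}-\re x_{k_i}$ reduced modulo $\Delta$. Given the positions, the $g_i$ are independent and uniform. If $f_{k_i}>g_i$, then $\re x_{k_i}+g_i<\Delta/2$. In that case $\tau_i^{(R)}=\re x_{k_i}+g_i$ and $b_i^{(R)}=-1$. Hence
\begin{equation}\label{hinge}
\frac Mm\sum_i\mu_{k_i}(f_{k_i}-g_i)^+\le\Psi(\bh).
\end{equation}
For $E\subseteq S$ and $0<t\le\Delta$, let $Z_t(E)$ count the samples with $k_i\in E$ and $g_i\le\kappa t/(M\pi_{k_i})$. Every counted sample has $g_i\le t$, and
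\[
\E Z_t(E)=\gamma t|E|,\qquad\gamma=\frac{\kappa m}{M\Delta}.
\]
For $Z=Z_t(E)$ we have $\E e^{-Z}\le e^{-\E Z/2}$ and $\E e^Z\le e^{2\E Z}$. Thus each of the inequalities $\E Z\le2Z+2y$ and $Z\le2\E Z+y$ fails with probability at most $e^{-y}$.

\emph{Step 2: A union bound.} Let $T$ consist of those numbers $\epsilon,2\epsilon,4\epsilon,\dots$ that are at most $\min(\Delta,18M\sqrt R\,\epsilon)$. For an integer $q\ge1$, let $\cE_{B,q}$ be the family of sets $\{k\in B\cap S:\phi(k)>a\}$, where $a\in\mathbb{R}$ and $\phi$ is a sum of $q$ elements of $\cD_B$, with repetition allowed. Then
\[
\log|\cE_{B,q}|\le\log(M+1)+\log\binom{4M+q}{q}\lesssim\Phi(q).
\]
Put $y_0=u+\log(8M|T|)$. Apply the first inequality of Step~1 with $y=y_0+q+\log|\cE_{B,q}|$, and the second with $y=y_0$. Except with probability $2M|T|e^{-y_0}=e^{-u}/4$,
\begin{equation}\label{event}
\gamma t|E|\le2Z_t(E)+2y_0+C\Phi(q),\qquad Z_t(B\cap S)\le2\gamma t|B|+y_0
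\end{equation}
for all blocks $B$, all $t\in T$, all $q\ge1$ and all $E\in\cE_{B,q}$. From now on we fix a sample for which \eqref{event} holds. Since $y_0\lesssim u+\log(e+M/R)+\log R$ and $\log R\le\sqrt R$, we also have
\begin{equation}\label{y0}
\sqrt R\,y_0\lesssim\sqrt R\,u+\Phi(R).
\end{equation}

\emph{Step 3: One block and one level.} Given $\bh$, take $A_B$ from Lemma~\ref{lem_blocks} and set $\theta_B=s_BA_B/(18\sqrt R\,\epsilon)$. Then $\sum_B\theta_B\le1$. On a block with $\theta_B=0$, the function $f$ vanishes. Fix any other block, write $s,A,\theta$ for its parameters, and define
\[
t_B=\frac{\epsilon\sqrt\theta}{s},\qquad T_B=T\cap[t_B,A],\qquad F_t=\{k\in B\cap S:f_k>2t\}.
\]
For $t\in T_B$, put
\[
\chi=\frac t{t_B}\ge1,\qquad \eta=\frac1{4\chi^3},\qquad q=\Big\lceil\frac{2A^2}{t^2}\log\frac1\eta\Big\rceil .
\]
Let $\phi$ be the average of $q$ independent random elements of $A\cD_B$, each with mean $f|_B$. The random set $E=\{k\in B\cap S:\phi(k)>3t\}$ belongs to $\cE_{B,q}$. By Hoeffding's inequality, each one-sided deviation of $\phi(k)$ from $f_k$ by $t$ has probability at most $e^{-qt^2/(2A^2)}\le\eta$. So $E$ contains each point of $F_{2t}$ with probability at least $3/4$, and each point outside $F_t$ with probability at most $\eta$. Averaging the first inequality of \eqref{event} over $\phi$ gives
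\[
\tfrac34\gamma t|F_{2t}|\le2Z_t(F_t)+2\eta Z_t(B\cap S)+2y_0+C\Phi(q).
\]
Insert the second inequality of \eqref{event}, use $|B|\le sM$, and multiply by $st/(\gamma M)$. This yields
\begin{equation}\label{level}
\frac sM\,t^2|F_{2t}|\lesssim\eta(st)^2+\frac{\Delta}{\kappa m}\,st\,\big(\Phi(q)+y_0+Z_t(F_t)\big).
\end{equation}

\emph{Step 4: Summation over levels.} We sum the four terms on the right of \eqref{level} over $t\in T_B$. Note that $st=\chi\epsilon\sqrt\theta$, and that $\chi\ge1$ runs through a geometric progression of ratio two. First,
\[
\sum_t\eta(st)^2=\frac{\epsilon^2\theta}4\sum_t\chi^{-1}\le\epsilon^2\theta .
\]
Second, $1\le A/t=18\sqrt{R\theta}/\chi$, so $q\lesssim R\theta\chi^{-2}\log(4\chi^3)\lesssim R\theta\chi^{-5/3}$. By \eqref{Phi}, $\Phi(q)\lesssim\Phi(R)\theta^{3/4}\chi^{-5/4}$, and therefore
\[
\sum_tst\,\Phi(q)\lesssim\epsilon\,\Phi(R)\,\theta^{5/4}\sum_t\chi^{-1/4}\lesssim\epsilon\theta\,\Phi(R).
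\]
Third, $\sum_tst\,y_0\le2sAy_0=36\epsilon\theta\sqrt R\,y_0$. Fourth, sample $i$ is counted in $Z_t(F_t)$ only if $k_i\in B$ and $g_i\le t<f_{k_i}/2$. If such levels exist, their sum is at most $f_{k_i}\le2(f_{k_i}-g_i)$. Combining these four estimates with \eqref{blocks}, \eqref{eps} and \eqref{y0},
\begin{equation}\label{sumlevels}
\frac sM\sum_{t\in T_B}t^2|F_{2t}|\lesssim\epsilon^2\theta+\frac\Delta\kappa\cdot\frac Mm\sum_{i:\,k_i\in B}\mu_{k_i}(f_{k_i}-g_i)^+ .
\end{equation}

\emph{Step 5: Summation over blocks.} For $k\in B\cap S$ we have $f_k\le\min(\Delta,A)$, and $A\le18M\sqrt R\,\epsilon$ because $s\ge1/M$. Hence, if $f_k>8\max(\epsilon,t_B)$, some $t\in T_B$ satisfies $4t<f_k\le8t$, and then $k\in F_{2t}$. By \eqref{blocks},
\[
\sum_{k\in B\cap S}\mu_k(f_k^+)^2\lesssim\epsilon^2\mu(B)+s^2t_B^2+\frac sM\sum_{t\in T_B}t^2|F_{2t}|.
\]
Here $s^2t_B^2=\epsilon^2\theta_B$. Insert \eqref{sumlevels} and sum over the blocks. Since $\sum_B\mu(B)=1$ and $\sum_B\theta_B\le1$, the claim follows from \eqref{hinge}.
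\end{IEEEproof}

We also need a standard decomposition, as in \cite{recht}. Let $\bU,\bV$ hold the singular vectors of $\bX_r$ for its nonzero singular values, and define
\[
\cP(\bZ)=\bZ-(\mathbf I-\bU\bU^{\mathrm H})\bZ(\mathbf I-\bV\bV^{\mathrm H}).
\]
This is an orthogonal projection whose values have rank at most $2r$. Hence $\|\cP(\bZ)\|_\star\le\sqrt{2r}\|\bZ\|_{\mathrm F}$. The nuclear norms of $\bX_r$ and $\bZ-\cP(\bZ)$ add, so the triangle inequality gives
\begin{equation}\label{decomp}
\|\bX+\bZ\|_\star-\|\bX\|_\star\ge\|\bZ\|_\star-2\|\cP(\bZ)\|_\star-2\|\bX-\bX_r\|_\star .
\end{equation}
In particular, for every $\bh$,
\begin{equation}\label{cone}
\|\bx+\bh\|_\cH-\|\bx\|_\cH\ge\|\bh\|_\cH-3\sqrt r\|\bh\|_\mu-2\sqrt r\,\delta_r .
\end{equation}

We now prove the theorem. Apply Lemma~\ref{lem_key} with $R=144C_1r$ and equality in \eqref{eps}, so that $\epsilon\lesssim\Delta\rho/\kappa$. Let $\bh=\bar\bx-\bx\ne\mathbf0$. By convexity, $\bx+a\bh$ is consistent for $0\le a\le1$. The lemma applies to $a\bh$ with $a=\min(1,\sqrt R\,\epsilon/\|\bh\|_\cH)$ and gives
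\begin{equation}\label{width}
\|\bh_S\|_\mu\le\frac{\sqrt{C_1}\,\epsilon}{a}\le\frac{C\Delta\rho}{\kappa}+\frac{\|\bh\|_\cH}{12\sqrt r}.
\end{equation}
Moreover, $\|\bh\|_\cH\le3\sqrt r\|\bh\|_\mu+2\sqrt r\,\delta_r$. For a solution of \eqref{P1} this follows from \eqref{cone}, and for $\bx,\bar\bx\in\cK_r$ it follows from $\operatorname{rank}\cH(\bh)\le2r$. Consequently,
\begin{equation}\label{final}
\tfrac34\|\bh\|_\mu\le C\Delta\rho/\kappa+\delta_r+\|\bh_{S^c}\|_\mu .
\end{equation}

For (a), take $\kappa=1$, so that $S=[M]$.

For (b), every $k\notin S$ has $\mu_k<\kappa/M$ and hence $w_k<\kappa M$. There are at most $2\kappa M$ such indices, so $\mu(S^c)\le2\kappa^2$ and $\|\bh_{S^c}\|_\mu\le2\kappa\Delta$. If $\rho\le1$, take $\kappa=\sqrt\rho$ in \eqref{final}. If $\rho>1$, use $\|\bh\|_\mu\le\sqrt2\Delta$.

For (c), take $\kappa=d/M$, so that $S$ contains every $k$ with $w_k>d$. Let $\bZ=\cH(\bh)$, and let $\bZ_0$ retain only its upper left and lower right $d\times d$ corners. These use disjoint rows and disjoint columns, so $\|\bZ_0\|_\star\le\|\bZ\|_\star$. The hypothesis gives
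\[
\|\cP(\bZ_0)\|_\star\le\|\bU^{\mathrm H}\bZ_0\|_\star+\|\bZ_0\bV\|_\star\le\tfrac14\|\bZ\|_\star .
\]
The corners contain every anti-diagonal with $w_k\le d$, so $\|\bZ-\bZ_0\|_{\mathrm F}\le n\|\bh_S\|_\mu$. By \eqref{decomp} and the optimality of $\bar\bx$,
\[
\|\bZ\|_\star\le2\|\cP(\bZ)\|_\star\le\tfrac12\|\bZ\|_\star+2\sqrt{2r}\,n\|\bh_S\|_\mu .
\]
Thus $\|\bh\|_\cH\le6\sqrt r\|\bh_S\|_\mu$. With \eqref{width}, this gives $\|\bh\|_\mu\le\|\bh\|_\cH\lesssim\sqrt r\,\Delta\rho/\kappa$, as claimed.

\section{Proof of Theorem~\ref{thm2}}\label{app2}
Let $b_i^0$, $b_i'$ and $b_i$ be the noiseless data, the noisy data before alteration, and the observed data. The identity $(-by)^+=(|y|-by)/2$ for $b=\pm1$ gives
\begin{equation}\label{expand}
\cL(\bx+\bh)-\cL(\bx)=\Psi(\bh)+\re\sum_k\mu_k\overline{\xi_k}h_k,\qquad
\xi_k=\frac M{2m}\sum_{i:\,k_i=k}(b_i^0-b_i).
\end{equation}
We first bound the linear term. To obtain $L$ instead of $\log M$, we treat the largest noise coefficients separately, as is done for the Lasso in \cite{bellec}.

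For an $M$-th root of unity $\omega$, let $W_\omega=\frac1m\sum_i\frac12(b_i^0-b_i')\omega^{k_i}$. Given $k_i$, both $b_i^0$ and $b_i'$ have mean $2x_{k_i}/\Delta$, and each of their two bits differs with probability at most $\sigma/\Delta$. The summands are therefore centered, bounded by $\sqrt2$, and have second moment at most $2\sigma/\Delta$. Put
\[
\zeta=C\bigg(\sqrt{\frac{\sigma(L+u)}{\Delta m}}+\frac{L+u}m\bigg).
\]
Bernstein's inequality for the real and imaginary parts gives, for $v\ge0$,
\[
\Pr\big(|W_\omega|>(1+v)\zeta\big)\le4e^{-(1+v)(L+u)}\le4e^{-L-u-v}.
\]
Integrating, $\E\sum_\omega((|W_\omega|-\zeta)^+)^2\le8M\zeta^2e^{-L-u}\le3r\zeta^2e^{-u}$. By Markov's inequality, with probability at least $1-e^{-u}$,
\begin{equation}\label{excess}
\sum_\omega\big((|W_\omega|-\zeta)^+\big)^2\le3r\zeta^2 .
\end{equation}

The matrix $\cH(\boldsymbol\xi)$ is a submatrix of the $M\times M$ matrix $[\xi_{i+j-1}]$ with indices taken modulo $M$. The singular values of the latter are
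\[
\Big|\sum_k\xi_k\omega^k\Big|\le M\big(\zeta+2\beta+(|W_\omega|-\zeta)^+\big),
\]
and, once sorted, they dominate those of $\cH(\boldsymbol\xi)$. The sum $\sum_k\mu_k\overline{\xi_k}h_k$ is $n^{-2}$ times the trace inner product of $\cH(\boldsymbol\xi)$ and $\cH(\bh)$. Von Neumann's trace inequality, \eqref{excess} and $M\le2n$ now give, for all $\bh$,
\begin{equation}\label{linear}
\Big|\sum_k\mu_k\overline{\xi_k}h_k\Big|\le4(\zeta+\beta)\big(\|\bh\|_\cH+\sqrt r\|\bh\|_\mu\big)\le\frac\lambda2\big(\|\bh\|_\cH+\sqrt r\|\bh\|_\mu\big).
\end{equation}
The last step holds for a suitable $C_2$, because $\Delta\sqrt r(\zeta+\beta)\lesssim\epsilon$.

Let $K>\max(1,24C_1C_2)$ be an absolute constant. Apply Lemma~\ref{lem_key} with $\kappa=1$, $R=288C_1r$, and $\epsilon'=K\epsilon/\sqrt{2C_1}$ in place of $\epsilon$. Condition \eqref{eps} holds when $K$ is large, since $\epsilon\ge\Delta\rho$. We work on the intersection of this event with \eqref{excess}.

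Suppose $\|\bar\bx-\bx\|_\mu>K\epsilon$, and choose $\bx+\bh$ on the segment from $\bx$ to $\bar\bx$ with $\|\bh\|_\mu=K\epsilon$. By convexity, the objective of \eqref{P2} is no larger at $\bx+\bh$ than at $\bx$. Combining \eqref{cone}, \eqref{expand}, \eqref{linear} and $\delta_r\le\|\bh\|_\mu$, we get
\[
\Psi(\bh)+\frac\lambda2\|\bh\|_\cH\le6\lambda\sqrt r\,\|\bh\|_\mu .
\]
Hence $\|\bh\|_\cH\le12\sqrt rK\epsilon=\sqrt R\,\epsilon'$ and $\Delta\Psi(\bh)\le12C_2K\epsilon^2$. Lemma~\ref{lem_key} then gives $K^2\epsilon^2\le\frac12K^2\epsilon^2+12C_1C_2K\epsilon^2$, which contradicts the choice of $K$.

\section{Proof of Theorem~\ref{thm3}}\label{app3}
\emph{Part (a).} Let $a$ be a small absolute constant $c$ times the minimum in the statement. Choose $r$ disjoint groups of $G=\lfloor n_1/r\rfloor$ roots of unity of order dividing $n_1$. Independently and uniformly, draw a root $\omega_p$ from group $p$ and a sign $\varsigma_p$, and set
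\[
x_k=\frac a{\sqrt r}\sum_{p=1}^r\varsigma_p\omega_p^k .
\]
Then $\operatorname{rank}\cH(\bx)\le r$ and $|x_k|\le a\sqrt r$. Hoeffding's inequality gives $\Pr(|x_k|>va)\le4e^{-v^2/4}$. For small $c$, the event $\max_k|x_k|\le\Delta/4$ thus has probability at least $1/2$. Our prior is the law of $\bx$ conditioned on this event. Under it, $\E(1+|x_k|/a)^7\lesssim1$ for every $k$.

We use Fano's inequality in the following form \cite{duchi}. Suppose the prior is uniform on a finite set and gives mass at most $p_*<1$ to every ball of radius $a/8$. Let $P_\bx$ be the law of the observations, and let $Q$ be any fixed law. Then
\begin{equation}\label{fano}
\Pr\big(\|\bar\bx-\bx\|_\mu\le a/8\big)\le\frac{\E\,\mathrm{KL}(P_\bx\|Q)+\log2}{\log(1/p_*)}.
\end{equation}

Each column of a Hankel matrix holds $n_1$ consecutive terms, so the sequences $(\omega^k)_k$ with $\omega^{n_1}=1$ are orthonormal for $\|\cdot\|_\mu$. Each group in which two signals differ therefore contributes at least $2a^2/r$ to their squared distance. Two signals in one ball differ in at most $r/32$ groups. A ball thus contains at most $(32e)^{r/32}(2G)^{r/32}\le(2G)^{r/4}$ signals, and we may take $p_*=2(2G)^{-3r/4}$. Since $2G\ge\max(2,n_1/r)$ and $rL\ge\log M$, we get $\log(1/p_*)\gtrsim rL$ for $M\ge C$.

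To define $Q$, let $p_v(\tau)=\Pr(v+\re\nu_1>\tau)$ and $D=a+\sigma$. For $\tau>0$, put
\[
\eta(\tau)=\frac{a^2}{4(D+\tau)^2},\qquad q(\tau)=p_0(\tau)+\eta(\tau)\le\frac34,\qquad q(-\tau)=1-q(\tau).
\]
Under $Q$, positions and dithers have their usual law. Given them, the bits are independent, and a bit with dither $\tau$ equals $+1$ with probability $q(\tau)$. Consider one bit with signal value $v$. By symmetry it suffices to treat $\tau>0$, where its conditional divergence is at most
\[
\frac{(p_v-q)^2}{q(1-q)}\le\frac{8(p_v-p_0)^2}q+8\eta .
\]
We have $\int_0^\infty\eta=a^2/(4D)$. Put $y=1+|v|/a$. Both $p_v$ and $p_0$ vanish for $\tau>Dy$, while $\eta\ge a^2/(16D^2y^2)$ for $\tau\le Dy$.

The difference $\psi=|\sqrt{p_v}-\sqrt{p_0}|$ is at most $2ay/D$. For $\sigma<a$ this follows from $\psi\le1$. For $\sigma\ge a$ it holds because the square root of the triangular distribution function is $(1/\sigma)$-Lipschitz. Hence, for $\tau\le Dy$,
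\[
\frac{(p_v-p_0)^2}q\le\frac{\psi^2(2\sqrt{p_0}+\psi)^2}{q}\le8\psi^2+\frac{2\psi^4}\eta\lesssim\frac{a^2y^6}{D^2}.
\]
Averaged over the dither, the divergence of one bit is at most $Ca^2y^7/(\Delta D)$. Summing over the $2m$ bits and averaging over the prior gives
\[
\E\,\mathrm{KL}(P_\bx\|Q)\lesssim\frac{ma^2}{\Delta(a+\sigma)}\lesssim c\,rL .
\]
The last step uses that $a\le2c\Delta rL/m$ or $a^2\le4c^2\Delta\sigma rL/m$. For small $c$ and large $M$, the right side of \eqref{fano} is at most $1/2$. This proves (a).

\emph{Part (b).} Compare $\mathbf0$ with the vector $\bx'$ that equals $a=r\beta\Delta/2$ at the multiples of $r$ and vanishes elsewhere. It has period $r$, so it lies in $\cK_r$. Also $\|\bx'\|_\mu^2\ge a^2\lfloor n_1/r\rfloor/n_1\ge a^2/(2r)$.

With common positions and dithers, a sample distinguishes the two signals with probability at most $a/(r\Delta)=\beta/2$. With probability at least $1/2$, at most $\beta m$ samples do so, and the adversary can turn the data of $\bx'$ into those of $\mathbf0$. On that event the common estimate is at distance at least $\|\bx'\|_\mu/2$ from one of the signals. For one of them, this happens with probability at least $1/4$.

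\emph{Part (c).} Put $J=n_1\sqrt{r/m}$, so that $r\le J\le n_1$. For $\vartheta\in\{0,1\}^r$, indexed by the residues modulo $r$, let
\[
x_k=\frac\Delta8\,\vartheta_{k\bmod r}\,e^{-k/J}.
\]
Since $x_{k+r}=e^{-r/J}x_k$, we have $\bx\in\cK_r$. Changing $\vartheta_p$ changes a given sample with probability
\[
\frac18\sum_{k\equiv p}\mu_ke^{-k/J}\le\frac r{8n^2}\sum_{i\ge0}(i+1)e^{-ir/J}=\frac{r}{8n^2(1-e^{-r/J})^2}\le\frac{J^2}{2rn^2}\le\frac1{2m}.
\]
The two laws of the observations are therefore within total variation $1/2$. We now follow Assouad's argument. The two signals differ only on the class $k\equiv p$, so the mean of their two expected squared errors on that class is at least $1/8$ of their squared distance. Averaging over $\vartheta$ and summing over $p$ gives
\[
\max_\vartheta\,\E\|\bar\bx-\bx\|_\mu^2\gtrsim\Delta^2\sum_{k\le J}\mu_ke^{-2k/J}\gtrsim\frac{\Delta^2J^2}{n^2}\gtrsim\frac{\Delta^2r}m,
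\]
which proves (c).

\end{document}
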